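# The convex hull theorem for totally unimodular integer recourse: a correction with a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van der Vlerk's theorem states that, for a totally unimodular recourse matrix, rounding the random right-hand side to a suitably shifted lattice yields the convex hull of the expected value function. The statement is false as it stands. We give a short proof of its conclusion under two further conditions, one on the distribution and one on the edges of the dual feasible region. For independent components, the first is necessary if the approximation is to be a lower bound for every totally unimodular recourse structure. The second is necessary if the conclusion is to hold for every uniform distribution on a box. In particular, the original statement fails even for three independent uniform components.

## 1. Introduction

The subject of this paper is the integer recourse model

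$$\min\{cx+Q(Tx): Ax\le b,\ x\in\mathbb R^{n_1}_+\},$$

in which ω is a random vector in $\mathbb R^m$ and

$$Q(z):=\mathbb E[v(\omega-z)],\qquad v(s):=\min\{qy: Wy\ge s,\ y\in\mathbb Z^{n_2}_+\}.$$

We are interested in the convex hull $\operatorname{conv}Q$, the largest convex function below $Q$. For $\alpha\in[0,1)^m$, put $\varphi_\alpha:=\lceil\omega-\alpha\rceil+\alpha$ and define the convex function

$$Q_\alpha(z):=\mathbb E[g(\varphi_\alpha-z)],\qquad g(s):=\min\{qy: Wy\ge s,\ y\in\mathbb R^{n_2}_+\}.$$

Convex hulls and such α-approximations were studied for simple integer recourse in [5, 6]. The main theorem of van der Vlerk [11, Theorem 5.1] asserts that $Q_{\alpha^\star}=\operatorname{conv}Q$ whenever $W$ is totally unimodular (TU) and

$$\alpha_i^\star\in\operatorname*{argmin}_{t\in[0,1)}\big(\mathbb E\lceil\omega_i-t\rceil+t\big),\qquad i=1,\dots,m. \tag{1}$$

**This theorem is false, so it cannot be proved at its stated strength.** Its proof has two separate gaps. The minimality in (1) is applied to conditional distributions of ω, for which it need not hold (see Example 2). Moreover, the vertices of $Q_{\alpha^\star}$ are taken to lie in $\alpha^\star+\mathbb Z^m$, which total unimodularity does not ensure (see Example 3).

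That stronger assumptions are needed was discovered by Romeijnders, van der Vlerk and Klein Haneveld [8], who went on to derive an error bound. As we recall their paper, it identifies the first gap and retains the conclusion for independent uniform components. We have not been able to check its exact wording. Example 3 shows that even this case needs a further condition on the recourse structure.

We prove a corrected theorem, with one condition for each gap. The proof consists of Lemma 4.1 and two short arguments about a single choice of optimal dual vertices. It needs neither the auxiliary continuous distributions of [11] nor any result on simple integer recourse. Section 6, which is not used in that proof, explains in what sense the two conditions are necessary.

The dual representation in Section 3 comes from [11], as does the plan of combining a lower bound with equality on a lattice. Our edge condition is the unimodularity condition of Danilov, Koshevoy and Murota [2, 3] and of Baldwin and Klemperer [1]; see also [10]. Theorems 5.1(b) and 6.2 carry their idea over to recourse models, with direct proofs. The related question of when the extensive form of a stochastic program is TU is treated in [7].

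## 2. Assumptions

As in [11], the function $v$ is finite everywhere and $\mathbb E|\omega|<\infty$. The matrix $W$ is TU, except in Section 7.

Fix α, and write $L_\alpha:=\alpha+\mathbb Z^m$ and $\varphi:=\varphi_\alpha$. Then $\varphi\in L_\alpha$ is the upper corner of the cell $\prod_i(\varphi_i-1,\varphi_i]$ that contains ω. The position of ω within its cell is given by

$$\rho_i:=\omega_i-\varphi_i+1\in(0,1].$$

The unit vectors are denoted by $e_i$. The next two conditions are assumed only where stated.

**Condition $(D_\alpha)$.** For every $i$, every $t\in[0,1)$, and every $H\subset L_\alpha$ with $H+e_i\subset H$,

$$\Pr\{\rho_i\le t,\ \varphi\in H\}\le t\Pr\{\varphi\in H\}. \tag{2}$$

In words, given $\varphi\in H$, the position $\rho_i$ is stochastically at least as large as a uniform variable.

Let $\Lambda:=\{\lambda\in\mathbb R^m_+:\lambda W\le q\}$ be the dual feasible region. An *edge vector* is an integer row vector, with greatest common divisor 1, that is parallel to an edge of Λ. Since $W$ is integral, each edge has two edge vectors, of opposite sign.

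**Condition $(E)$.** For all linearly independent edge vectors $a^1,\dots,a^r$ and all integers $b_1,\dots,b_r$, the system $a^ju=b_j$, $j=1,\dots,r$, has a solution $u\in\mathbb Z^m$.

This holds, for instance, if the edge vectors are the rows of a TU matrix. Example 1 lists models that satisfy the two conditions.

## 3. The value function

The relaxation defining $g$ is always feasible, because $v<\infty$. It is also bounded: otherwise it would have a rational, hence an integer, ray of negative cost, giving $v=-\infty$. By LP duality, Λ is therefore a non-empty polytope, and

$$g(s)=\max_{\lambda\in\Lambda}\lambda s .$$

Thus $g$ is convex, nondecreasing and Lipschitz continuous.

For integer $y$, the constraints $Wy\ge s$ and $Wy\ge\lceil s\rceil$ are equivalent. Total unimodularity then gives $v(s)=g(\lceil s\rceil)$. Since $\lceil\omega-z\rceil=\varphi-z$ for $z\in L_\alpha$, we obtain

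$$Q(z)=\mathbb E\big[g(\lceil\omega-z\rceil)\big]\quad\text{for all }z,\qquad Q=Q_\alpha\quad\text{on }L_\alpha. \tag{3}$$

We use two more textbook facts [9].

* A vertex of a polytope maximizes a linear function if and only if the function does not increase along any edge leaving that vertex.
* A rational polyhedron is the convex hull of its integer points if each of its minimal faces contains an integer point [9, Section 16.3]. Each minimal face is the solution set of some linearly independent defining inequalities, set to equality.

## 4. Properties of the round up error

For $z\in\mathbb R^m$, let $\tau\in[0,1)^m$ be the fractional part of $z-\alpha$. The number $\omega_i-z_i$ is the sum of the integer $\varphi_i-z_i+\tau_i$ and of $\rho_i-1-\tau_i\in(-2,0]$. Hence the error $\delta:=\lceil\omega-z\rceil-(\varphi-z)$ has components

$$\delta_i=\tau_i-\mathbf 1\{\rho_i\le\tau_i\}. \tag{4}$$

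**Lemma 4.1** *Assume $(D_\alpha)$. If $h:L_\alpha\to\mathbb R_+$ is bounded and $h(p+e_i)\ge h(p)$ for all $p$, then $\mathbb E[h(\varphi)\delta_i]\ge0$ for every $z$.*

PROOF. We have

$$\mathbb E[h(\varphi)\delta_i]=\int_0^\infty\mathbb E\big[\mathbf 1\{h(\varphi)>\gamma\}\,\delta_i\big]\,d\gamma .$$

The integrand is nonnegative by (4) and by (2) with $H=\{p:h(p)>\gamma\}$. □

REMARK. Taking $h=1$ gives $\mathbb E\lceil\omega_i-z_i\rceil+z_i\ge\mathbb E\varphi_i$ for all $z_i$. So any α satisfying $(D_\alpha)$ is automatically a minimizer $\alpha^\star$ in (1).

## 5. The convex hull of the expected value function

**Theorem 5.1** *Let $W$ be TU, let $v$ be finite and $\mathbb E|\omega|<\infty$, and let $\alpha\in[0,1)^m$.*

*(a) If $(D_\alpha)$ holds, then $Q_\alpha\le\operatorname{conv}Q$.*

*(b) If $(E)$ holds, then $Q_\alpha\ge\operatorname{conv}Q$.*

*If both hold, then α satisfies (1) and $Q_\alpha$ is the convex hull of $Q$.*

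PROOF. Subtracting α from both ω and $z$, we may assume that $\alpha=0$. Fix $z$. For each $p\in\mathbb Z^m$, choose a vertex $\lambda^p$ of Λ with $\lambda^p(p-z)=g(p-z)$.

(a) By optimality,

$$(\lambda^{p+e_i}-\lambda^p)(p+e_i-z)\ \ge\ 0\ \ge\ (\lambda^{p+e_i}-\lambda^p)(p-z).$$

Subtracting gives $\lambda_i^{p+e_i}\ge\lambda_i^p$. Thus Lemma 4.1 applies to $h(p)=\lambda^p_i$, and

$$Q(z)\ \ge\ \mathbb E\big[\lambda^\varphi\lceil\omega-z\rceil\big]\ =\ Q_0(z)+\sum_{i=1}^m\mathbb E[\lambda_i^\varphi\delta_i]\ \ge\ Q_0(z).$$

Since $z$ is arbitrary and $Q_0$ is convex, (a) follows.

(b) The point $z$ lies in the polyhedron

$$P:=\{u\in\mathbb R^m: au\ge\lfloor az\rfloor\ \text{ for every edge vector }a\}.$$

By $(E)$, every minimal face of $P$ contains an integer point. Hence $z$ is a convex combination $\sum_k\theta_ku^k$ of integer points of $P$.

Let $u\in P$, and let the edge vector $a$ point along an edge leaving $\lambda^p$. Optimality gives $ap\le az$. As $ap$ is an integer, it follows that $ap\le\lfloor az\rfloor\le au$. So $\lambda^p$ is also optimal for $p-u$. Consequently $Q_0(u)=\mathbb E[\lambda^\varphi(\varphi-u)]$ is affine on $P$, and (3) yields

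$$Q_0(z)=\sum_k\theta_kQ_0(u^k)=\sum_k\theta_kQ(u^k)\ge\operatorname{conv}Q(z). \tag{5}$$

The final assertion follows from (a), (b) and the remark in Section 4. □

The result passes to the first-stage variables, as in [11]; compare [4].

**Corollary 5.1** *In the setting of Theorem 5.1, assume $(D_\alpha)$ and $(E)$, and let $T$ have full row rank. Then $x\mapsto Q_\alpha(Tx)$ is the convex hull of $x\mapsto Q(Tx)$ on $\mathbb R^{n_1}$.*

PROOF. It is a convex lower bound by (a). Given $x$, take $\theta_k$ and $u^k$ as in (5) for $z=Tx$. Choose a matrix $S$ with $TS=I$, and put $x^k:=x+S(u^k-Tx)$. Then $x=\sum_k\theta_kx^k$ and $Q_\alpha(Tx)=\sum_k\theta_kQ(Tx^k)$, so no convex lower bound is larger at $x$. □

**Example 1.** Condition $(D_\alpha)$ holds if (2) is true for every one-point set $H$. This is clearly so if ω is supported in $L_\alpha$. It is also so if ω has a density that is nondecreasing in each variable within each cell, because the conditional distribution function of $\rho_i$ given the cell is then convex on $[0,1]$. In particular, it holds for the uniform distribution on any box, with α the fractional part of the upper corner.

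Condition $(E)$ holds in the following two cases.

(i) *$W$ is TU and $m\le2$.* The case $m=1$ is trivial. For $m=2$, each edge vector is, up to sign, a column of the TU matrix $(W\ I)$ rotated through a right angle. So the edge vectors form a TU matrix.

(ii) *$W$ is a 0–1 matrix whose column supports are pairwise nested or disjoint.* This includes $W=I$. An edge vector spans the solution space of equations $\sum_{i\in J}a_i=0$, where the sets $J$ are column supports or singletons. Subtract from each equation those of its maximal proper subsets in this family. The result is an equivalent system with disjoint supports, whose solution space is spanned by vectors $e_i$ and $e_i-e_j$. Up to sign, every edge vector therefore has one of these forms, and such vectors make up a TU matrix.

Thus the original statement is correct in cases (i) and (ii) for every uniform distribution on a box, with α chosen as above. This covers Example 2 of [11]. ∎

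## 6. Necessity of the conditions

We begin with the condition on the distribution.

**Theorem 6.1** *Let ω have independent components. If $(D_\alpha)$ fails, then for $W=I$ and some unit cost vector $q$ there is a point $z$ with $Q_\alpha(z)>Q(z)$.*

PROOF. A set $H$ as in (2) meets each lattice line parallel to $e_i$ in the empty set, an upper half-line, or the whole line. The line containing φ is independent of $\omega_i$. Hence $(D_\alpha)$ follows from the inequalities

$$\Pr\{\rho_i\le t,\ \varphi_i\ge k\}\le t\Pr\{\varphi_i\ge k\},\qquad k\in\alpha_i+\mathbb Z,$$

where whole lines are covered by letting $k\to-\infty$. So one of these inequalities fails, say for $i,t,k$.

Take $W=I$ and $q=e_i^{\top}$, so that $g(s)=\max\{s_i,0\}$, and let $z_i=k-1+t$. The numbers $\lceil\omega_i-z_i\rceil$ and $\varphi_i-z_i$ are both nonnegative if $\varphi_i\ge k$, and both nonpositive otherwise. By (4),

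$$Q(z)-Q_\alpha(z)=\mathbb E\big[\mathbf 1\{\varphi_i\ge k\}\,\delta_i\big]<0. \qquad\square$$

**Example 2.** Let $m=1$ and $W=q=1$, with $\Pr\{\omega=0\}=2/3$ and $\Pr\{\omega=1/2\}=1/3$. The objective in (1) equals $t+1/3$ on $[0,1/2)$ and $t$ on $[1/2,1)$. Its only minimizer is $\alpha^\star=0$, and $\varphi_0$ takes the values 0 and 1 with probabilities $2/3$ and $1/3$. Therefore

$$Q_{\alpha^\star}(1/2)=1/6>0=Q(1/2),$$

and $Q_{\alpha^\star}$ is not even a lower bound.

Continuous distributions can fail as well. If a density is strictly decreasing on a right half-line, then $\Pr\{\rho\le1/2\mid\varphi=k\}>1/2$ for all large $k\in L_\alpha$. By Theorem 6.1, no $Q_\alpha$ is then a lower bound in this model. This applies to all normal and exponential distributions. ∎

To treat the edge condition, we first determine the convex hull without it.

**Lemma 6.1** *Let $W$ be TU, and let ω have independent components and satisfy $(D_\alpha)$. Then $\operatorname{conv}Q$ is the largest convex function $f:\mathbb R^m\to\mathbb R$ with $f\le Q_\alpha$ on $L_\alpha$.*

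PROOF. By (3), it suffices to show that every such $f$ satisfies $f(z)\le Q(z)$ for all $z$. We use induction on the number of nonzero components of τ. If there are none, (3) applies.

Otherwise, let $\tau_i>0$, and put

$$u:=z-\tau_ie_i,\qquad s:=\lceil\omega-u\rceil,\qquad \Delta:=g(s)-g(s-e_i).$$

Since $\lceil\omega-z\rceil=s-\mathbf 1\{\rho_i\le\tau_i\}e_i$, we have

$$Q(z)-(1-\tau_i)Q(u)-\tau_iQ(u+e_i)=\mathbb E[\Delta\,\delta_i].$$

Here $s_i=\varphi_i-u_i$. For fixed $\omega_j$, $j\ne i$, the difference Δ is thus a bounded, nonnegative, nondecreasing function of $\varphi_i$. By independence and Lemma 4.1, $\mathbb E[\Delta\,\delta_i]\ge0$. The induction hypothesis and convexity now give

$$Q(z)\ge(1-\tau_i)f(u)+\tau_if(u+e_i)\ge f(z). \qquad\square$$

**Theorem 6.2** *Let $W$ be TU, and suppose that $(E)$ fails. Let ω be uniform on $(\tfrac12-N,N]^m$, with $N$ a sufficiently large integer. Then $(D_0)$ holds and $\alpha^\star=0$ is the only solution of (1), but $Q_0\ne\operatorname{conv}Q$.*

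PROOF. Take $\alpha=0$. For every $N\ge1$, condition $(D_0)$ holds by Example 1. Given $\varphi_i$, the position $\rho_i$ is uniform on $(1/2,1]$ if $\varphi_i=1-N$, and on $(0,1]$ otherwise. So $\mathbb E\delta_i>0$ for $0<\tau_i<1$, which proves that $\alpha^\star=0$ is unique.

Choose linearly independent edge vectors $a^j$ and integers $b_j$ such that the system $a^ju=b_j$, $j=1,\dots,r$, has no integer solution. Let $\bar z$ be a real solution. For each $j$, take an edge $F_j$ of Λ with endpoints $\mu^j\pm\kappa_ja^j$, where $\kappa_j>0$.

The vectors $s$ whose set of maximizers in Λ is exactly $F_j$ form a non-empty, relatively open cone in the hyperplane $a^js=0$. This cone contains arbitrarily large balls of that hyperplane. The entries of $a^j$ have greatest common divisor 1, so

$$\{p-\bar z: p\in\mathbb Z^m,\ a^jp=b_j\}$$

is a translate of a lattice of rank $m-1$ in the same hyperplane. It therefore meets the cone, say in $p^j-\bar z$. The points $p^j$ are distinct because the edges are. For large $N$,

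$$\varepsilon:=\min_j\kappa_j\Pr\{\varphi=p^j\}>0 .$$

For each $p\in\mathbb Z^m$, choose $\lambda^p\in\Lambda$ optimal for $p-\bar z$, taking the midpoint $\mu^j$ when $p=p^j$. The affine function $\ell(u):=\mathbb E[\lambda^\varphi(\varphi-u)]$ satisfies $\ell(\bar z)=Q_0(\bar z)$.

If $u\in\mathbb Z^m$, then $a^j(p^j-u)=b_j-a^ju$ is a nonzero integer for some $j$. All differences $g(p-u)-\lambda^p(p-u)$ are nonnegative. Keeping only the one with $p=p^j$, we find

$$Q_0(u)-\ell(u)\ \ge\ \Pr\{\varphi=p^j\}\,\kappa_j\,|a^j(p^j-u)|\ \ge\ \varepsilon .$$

Lemma 6.1, applied to $f=\ell+\varepsilon$, now gives

$$\operatorname{conv}Q(\bar z)\ge Q_0(\bar z)+\varepsilon. \tag{6}$$

□

**Example 3.** Three locations can buy units at cost 2, or pass them along a one-way ring at cost 1 per step:

$$W=\begin{pmatrix}1&0&0&1&0&-1\\0&1&0&-1&1&0\\0&0&1&0&-1&1\end{pmatrix},\qquad q=(2,2,2,1,1,1).$$

The function $v$ is finite. The matrix $W$ is TU, since each column has at most one entry $1$ and at most one entry $-1$. The dual region is

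$$\Lambda=\{\lambda\in[0,2]^3:\ \lambda_1-\lambda_2\le1,\ \lambda_2-\lambda_3\le1,\ \lambda_3-\lambda_1\le1\}.$$

Let ω be uniform on $(-1/2,1]^3$, so that $\alpha^\star=0$, and let $\bar z=(\tfrac12,\tfrac12,\tfrac12)$.

On Λ we have $\lambda(e_1-\bar z)=(\lambda_1-\lambda_2-\lambda_3)/2\le1/2$, with equality exactly on the edge from $(1,0,0)$ to $(2,1,0)$. By cyclic symmetry, the construction above applies with $p^j=e_j$, $\kappa_j=1/2$, and the system

$$u_1+u_2=u_2+u_3=u_3+u_1=1,$$

whose only solution is $\bar z$. Since $\Pr\{\varphi=e_j\}=2/27$, inequality (6) reads

$$\operatorname{conv}Q(\bar z)\ge Q_{\alpha^\star}(\bar z)+1/27 .$$

So $Q_{\alpha^\star}$ is a lower bound here, by Theorem 5.1(a), but it is not the convex hull. By Example 1(i) and Theorem 5.1(b), this cannot happen for a TU matrix with fewer than three rows. ∎

## 7. General complete recourse

The lower bound is also claimed in [11] for arbitrary integer recourse matrices. Example 2 refutes that claim, and $(D_\alpha)$ restores it. Write $Q^{LP}(z):=\mathbb E[g(\omega-z)]$.

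**Corollary 7.1** *Let $W$ be an integer matrix, let $v$ be finite and $\mathbb E|\omega|<\infty$, and assume $(D_\alpha)$. Then $Q^{LP}\le Q_\alpha\le Q$.*

PROOF. The first inequality holds because $\omega\le\varphi$ and $g$ is nondecreasing. For the second, integrality of $W$ gives $v(s)\ge g(\lceil s\rceil)$. The proof of Theorem 5.1(a) uses no other relation between $v$ and $g$. □

## 8. Summary and conclusions

Total unimodularity of the recourse matrix does not make $Q_{\alpha^\star}$ the convex hull of $Q$, and either of the two required inequalities can fail. Under $(D_\alpha)$, one inequality follows because each optimal dual price is nondecreasing in its own right-hand side. Under $(E)$, the other follows because the optimal dual vertices stay optimal on an integral polyhedron containing the given point.

The two conditions are exact for classes of TU models. Among distributions with independent components, $(D_\alpha)$ characterizes those for which $Q_\alpha$ is a lower bound for every recourse structure. Among recourse structures, $(E)$ characterizes those for which $Q_\alpha=\operatorname{conv}Q$ whenever $(D_\alpha)$ holds. We do not claim that they are necessary for each individual pair of a distribution and a recourse structure.
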